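# Approximation schemes for reachable tubes of linear systems with uncertain time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems on a compact time interval whose system matrix varies arbitrarily within a time-varying matrix zonotope, and whose initial states and inputs range over polytopes. The accuracy $\varepsilon$ is measured in the Euclidean norm, relative to the size of these polytopes. We fix bounds on the nominal transition matrix and on the sum of the norms of the generators of the matrix zonotope, and give two deterministic methods. The first over-approximates the reachable tube by a union of polytopes in time $(2n/\varepsilon)^{O(1/\varepsilon^2)}\,\mathrm{poly}$, where $n$ is the state dimension. The second verifies safety against a convex polyhedron, with tolerance $\varepsilon$, in time $2^{O(1/\varepsilon^2)}\,\mathrm{poly}$. Here poly is a polynomial of fixed degree in the input length, in $1/\varepsilon$, and in the norms and Lipschitz constants of the coefficients, so the dynamics may be stiff. Both exponents are optimal, already for one uncertain scalar coefficient. For small $\varepsilon$ and $n\ge\varepsilon^{-4}$, some tubes require $n^{\Omega(1/\varepsilon^2)}$ convex pieces, and verification in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$ would refute the Exponential Time Hypothesis.

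## I. Introduction

The reachable tube of a control system is the set of states that it can visit during a given time interval. This paper concerns tubes of systems
$$\dot x(t)=\Big(A(t)+\sum_{j=1}^q w_j(t)A_j(t)\Big)x(t)+B(t)u(t)\tag{1}$$
in $\mathbb R^n$. The initial state and the input $u$ are uncertain, and so are the coefficients $w_j(t)\in[-1,1]$, which may vary arbitrarily in time. To prove that (1) avoids an unsafe region, one usually encloses the tube in finitely many convex sets and tests each of them. The enclosure should have any prescribed accuracy, at a cost that is not exponential in $n$.

For known coefficients such methods exist. Girard [1] and Le Guernic and Girard [2] treated time-invariant systems. Serry and Reissig [3] gave a convergent method for time-varying systems, with cost polynomial in $n$. They observe that the extension to uncertain coefficients in [4] does not converge. Their footbridge example also shows a second difficulty: matrix norms grow quickly as a structural model is refined.

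For uncertain time-varying coefficients, enclosures have been built from zonotopes [5], intervals [6] and polynomial zonotopes [7]. We know of no bound for these methods that yields a prescribed accuracy at polynomial cost. Gridding the parameter set does converge [8], but applies to constant parameters.

Two general approaches converge for (1). One grids the state space [9], at a cost exponential in $n$. The other enumerates bang-bang signals $w$ on $N$ time steps, with error $O(1/N)$ [10], and costs $2^{qN}$. Since $w$ can resonate with any nominal oscillation, $N$ must in general resolve the fastest one. The cost is then exponential in both $q$ and $\|A\|$. Widths of reachable sets of bilinear systems have been estimated in [11], but we know of no convergent method that avoids all these exponential dependences.

We give two such methods. They assume fixed Euclidean bounds on the nominal transition matrix and on $\sum_j\|A_j(t)\|$. At each fixed accuracy, their cost is polynomial in $n$, $q$ and $\|A\|$.

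- Section IV-B over-approximates the tube by a union of polytopes, which are zonotopes for zonotopic data. Up to a polynomial factor, the cost is $(2n/\varepsilon)^{O(1/\varepsilon^2)}$.
- Section IV-C either proves that a convex polyhedron is avoided, or finds a solution that comes $\varepsilon$-close to it. Up to a polynomial factor, the cost is $2^{O(1/\varepsilon^2)}$.

Section V shows that both exponents are optimal among bounds in which $\|A\|$ enters through a fixed polynomial, the second under the Exponential Time Hypothesis. Thus, in the worst case, building an accurate union of convex sets costs more than the verification it serves. We also show that verification at a fixed accuracy becomes NP-hard if the maximum norm is used, or if only $\|\sum_jw_jA_j\|$ is bounded.

Several ingredients are known. Lemma 3 is Maurey's sampling argument [12], which Brandão and Harrow [13] use algorithmically in matrix norms. Its cardinality bound also follows from the dual Sudakov inequality [14] and matrix concentration [15], and we derandomize it using [16]. Lemma 7 adapts the energy-increment and enumeration ideas of Frieze and Kannan [17]. What we add is a lossless passage from linear maps to transition matrices, and the use of primal and dual solutions of convex programs to decide which components of $w$ to enumerate.

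## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. For a set $X$, put $\|X\|=\sup_{x\in X}\|x\|$. Sums of sets are Minkowski sums, and $[a;b]=[a,b]\cap\mathbb Z$. Polyhedra are convex, polytopes are bounded polyhedra, and zonotopes are affine images of cubes.

### B. Solutions and Reachable Tubes

Time is scaled to the interval $[0,1]$. Given sets $X_0$ and $U$, a *solution* is an absolutely continuous map $x$ with $x(0)\in X_0$ that satisfies (1) almost everywhere, for some measurable $u\colon[0,1]\to U$ and $w\colon[0,1]\to[-1,1]^q$. The *reachable tube* $\mathcal R$ is the set of all values of all solutions. A set $\widehat R$ is an *$\varepsilon$-over-approximation* if
$$\mathcal R\subseteq\widehat R\subseteq\mathcal R+\varepsilon\mathbb B .$$
The transition matrix of the *nominal system* $\dot x=A(t)x$ is denoted by $\phi$.

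## III. Problem Statement

We make the following assumptions throughout.

**(H1)** The maps $A$, $A_j$ and $B$ are Lipschitz. A number $M\ge1$ bounds $\|A(t)\|$, $\|\dot A(t)\|$, $\sum_j\|\dot A_j(t)\|$ and $\|\dot B(t)U\|$ almost everywhere.

**(H2)** $\|\phi(t,s)\|\le\kappa$ for $0\le s\le t\le1$, and $\sum_j\|A_j(t)\|\le\delta$ for all $t$, where $\delta>0$.

**(H3)** $X_0$ and $U$ are non-empty polytopes with $\|X_0\|\le1$ and $\|B(t)U\|\le1$.

**(H4)** The numbers $M,\kappa,\delta$ and the accuracy $\varepsilon\in(0,1]$ are given rationals. At rational times the matrices are rational and computable in polynomial time. Polyhedra are given as rational affine images of solution sets of rational linear inequalities.

The bounds in (H3) only fix the unit of length. If $A(t)+A(t)^T$ is negative semidefinite, then $\kappa=1$ however large $M$ is. This is the case for a damped or undamped structure in energy coordinates. The format in (H4) includes zonotopes and constrained zonotopes.

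The letter $c$ denotes positive absolute constants. The letter $C$ denotes constants that depend only on $\kappa$ and $\delta$ and are bounded when these are bounded. Run times count bit operations. We write $\mathrm{poly}$ for $C$ times an absolute polynomial in the input length, $M$ and $1/\varepsilon$.

**Problem 1.** Compute an $\varepsilon$-over-approximation that is a finite union of convex sets.

**Problem 2.** Given a polyhedron $R$, either report correctly that $\mathcal R\cap R=\emptyset$, or return an initial state and signals $u,w$ whose solution comes within distance $\varepsilon$ of $R$.

## IV. Proposed Methods

Both methods work with a discrete model of polynomial size. Its set of coefficient signals is a cube of high dimension, and the task is to avoid enumerating that cube.

### A. Discrete Model

Let $N\ge\max\{2\kappa^2M^2,4q\}$ be a power of $4$, and put
$$h=1/N,\qquad t_i=ih,\qquad P_i=\mathrm{id}+hA(t_i),\qquad V_i=hB(t_i)U.$$
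For each $i\in[0;N-1]$, cut $hA_j(t_i)$ into $m_j\ge1$ equal parts, where
$$0\le m_j-N\|A_j(t_i)\|/(2\delta)\le2.$$
This gives at most $N/2+2q\le N$ matrices. Pad them with zeros and call them $G_{i,0},\dots,G_{i,N-1}$.

For $\omega\in W:=[-1,1]^{N\times N}$, put $\Delta_i(\omega)=\sum_l\omega_{i,l}G_{i,l}$. These are exactly the matrices $h\sum_jw_jA_j(t_i)$ with $w\in[-1,1]^q$, and
$$\|G_{i,l}\|\le2\delta/N^2,\qquad\|\Delta_i(\omega)\|\le h\delta.\tag{2}$$
The discrete model is
$$y_{i+1}=(P_i+\Delta_i(\omega))y_i+v_i,\qquad y_0\in X_0,\quad v_i\in V_i,\quad\omega\in W.\tag{3}$$
For $k\le i$, let $\Psi_\omega(i,k)$ be its transition matrix. Put $P(i,k)=\Psi_0(i,k)$ and $\lambda=\lceil2\kappa e^{2\kappa\delta}\rceil$.

**Proposition 1 (Discretization).** *We have $\|P(i,k)\|\le2\kappa$ and $\|\Psi_\omega(i,k)\|\le\lambda$. For each solution $x$ of (1) there is a solution $y$ of (3), and for each $y$ there is an $x$, such that*
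$$\|x(t)-y_i\|\le CM^2/N\qquad\text{whenever }|t-t_i|\le h.\tag{4}$$
*In the second direction, piecewise constant signals generating $x$ are computable from the data of $y$.*

*Proof.* Suppose that all consecutive products of $N$ matrices, including the empty one, have norm at most $K$. If each factor is perturbed by at most $e$, expanding the products bounds them by $K(1+Ke)^N$. By (H1) and (H2),
$$\|\phi(t_{i+1},t_i)-P_i\|\le(\kappa M^2+M)h^2/2\le\kappa M^2h^2.$$
Hence $\|P(i,k)\|\le\kappa\exp(\kappa^2M^2/N)\le2\kappa$. A second application, with (2), bounds $\Psi_\omega$.

Gronwall's lemma gives $\|x(t)\|\le2\kappa e^{\kappa\delta}$, and therefore $\|\dot x(t)\|\le CM$. Define $\Delta_i(\omega)$ and $v_i$ from the means of $w$ and $u$ over $[t_i,t_{i+1}]$, and let $y_0=x(0)$. Freezing $x$, $A$, $A_j$ and $B$ at $t_i$ in the integral of (1) shows that the points $x(t_i)$ satisfy (3) with defect at most $CM^2h^2$ per step. Summing with the bound on $\Psi_\omega$ gives (4). Every solution of (3) arises in this way from piecewise constant signals. ∎

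### B. Over-approximation of Reachable Tubes

For fixed $\omega$, the model (3) has known coefficients. Its reachable sets are the polytopes
$$\Omega_0(\omega)=X_0,\qquad\Omega_{i+1}(\omega)=(P_i+\Delta_i(\omega))\Omega_i(\omega)+V_i,$$
as in [3]. We show that the number of signals $\omega$ needed has a bound independent of $q$, $M$ and $N$.

**Theorem 2 (Reachable Tubes).** *Under (H1)–(H4), Problem 1 can be solved deterministically in time $(2n/\varepsilon)^{C\delta^2/\varepsilon^2}\,\mathrm{poly}$. The result is a union of at most*
$$C\,(q+M^2/\varepsilon)\,(2n/\varepsilon)^{C\delta^2/\varepsilon^2}$$
*polytopes. They are zonotopes if $X_0$ and $U$ are.*

The proof rests on two lemmas. The first treats linear dependence on $\omega$.

**Lemma 3.** *Let $F_\alpha$, $\alpha\in[0;N-1]^2$, be rational $d\times d$ matrices of norm at most $1$. Put $F(\omega)=N^{-2}\sum_\alpha\omega_\alpha F_\alpha$, and let $\beta\in(0,1]$. There is a set $\mathcal N\subseteq W$ of at most $(2d)^{c/\beta^2}$ points such that every $\omega\in W$ satisfies $\|F(\omega)-F(\omega')\|\le\beta$ for some $\omega'\in\mathcal N$. It is computable in time $(2d)^{c/\beta^2}$ times a polynomial in the length of the data.*

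*Proof.* Let $L=\lceil c\beta^{-2}\ln(2d)\rceil$ with $c$ large, and fix $\omega\in W$. Take a stationary random walk $\alpha_1,\dots,\alpha_L$ on the graph of Lemma A1. Given the walk, take independent signs $\tau_l\in\{-1,1\}$ with means $\omega_{\alpha_l}$, and put $S=L^{-1}\sum_l\tau_lF_{\alpha_l}$. Then
$$S-F(\omega)=\frac1L\sum_l\big(\omega_{\alpha_l}F_{\alpha_l}-F(\omega)\big)+\frac1L\sum_l(\tau_l-\omega_{\alpha_l})F_{\alpha_l}.$$
By Lemma A1, each term has norm at most $\beta/20$ with probability at least $3/4$. Thus
$$\Pr\big[\|S-F(\omega)\|\le\beta/10\big]\ge1/2.\tag{5}$$

Enumerate all walks and sign vectors, at most $N^216^L$ pairs. For each resulting $S$, compute $\omega_S\in W$ minimizing $\|F(\cdot)-S\|$ up to $\beta/10$. Entries with $O(\log(2/\beta))$ bits suffice for this. By (5), every $F(\omega)$ is within $3\beta/10$ of some $F(\omega_S)$.

Thin out these points greedily, using approximate norms. Keep a point only if its image is farther than $\beta/4$ from all kept images, and discard it only if its image is within $\beta/2$ of one. The kept points form a set $\mathcal N$ with the required covering property.

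Averaging (5) over $\mathcal N$ yields a single walk for which at least half of the points of $\mathcal N$ admit signs with $\|S-F(\omega)\|\le\beta/10$. Distinct points need distinct signs. Hence $|\mathcal N|\le2^{L+1}$. ∎

The map $\omega\mapsto\Psi_\omega$ is nonlinear, but each step of its Picard iteration is affine in $\omega$. For arrays $X=(X(i,k))_{0\le k\le i\le N}$ of matrices, define
$$(\Lambda_\omega X)(i,k)=\sum_{r=k}^{i-1}P(i,r+1)\Delta_r(\omega)X(r,k),\qquad\|X\|_*=\max_{k\le i}e^{-18\kappa\delta(i-k)h}\|X(i,k)\|.$$
Variation of constants gives $\Psi_\omega=P+\Lambda_\omega\Psi_\omega$. By (2),
$$\|\Lambda_\omega X\|_*\le2\kappa\delta h\sum_{j\ge1}e^{-18\kappa\delta jh}\,\|X\|_*\le\tfrac19\|X\|_*.\tag{6}$$
Put $\rho(\omega,\omega')=\|\Psi_\omega-\Psi_{\omega'}\|_*$ and $\rho_0=2\kappa\lambda\delta$. Then $\rho(\omega,0)\le\rho_0$ for all $\omega\in W$.

**Lemma 4.** *Let $s\ge1$ be an integer, $\beta=\beta_s=2^{-s}/(14\kappa\lambda)$, and $\omega'\in W$. One application of Lemma 3, with $d\le4n/\beta^2$, yields a set $\mathcal N_s(\omega')\subseteq W$ with the following property. If $\omega\in W$ and $\rho(\omega,\omega')\le2^{1-s}\rho_0$, then $\rho(\omega,\omega'')\le2^{-s}\rho_0$ for some $\omega''\in\mathcal N_s(\omega')$.*

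*Proof.* Let $\Gamma$ be the set of multiples of $\lceil\beta N\rceil$ in $[0;N]$, so that $|\Gamma|\le2/\beta$. Form the block-diagonal matrix with blocks $(\Lambda_\omega\Psi_{\omega'})(i,k)$ for $k\le i$ in $\Gamma$. It is linear in $\omega$, and by (2) each of its coefficient matrices has norm at most $2\rho_0/N^2$. Divide by $2\rho_0$ and apply Lemma 3. For each $\omega$ this gives $\omega''\in\mathcal N_s(\omega')$ such that
$$Y=(\Lambda_\omega-\Lambda_{\omega''})\Psi_{\omega'}$$
satisfies $\|Y(i,k)\|\le2\rho_0\beta$ for $k\le i$ in $\Gamma$.

Now let $k\le i$ be arbitrary. Each summand of $Y(i,k)$ has norm at most $2h\rho_0$. If $[k;i]$ misses $\Gamma$, there are fewer than $\beta N$ summands. Otherwise, let $k'$ and $i'$ be the first and last points of $\Gamma$ in $[k;i]$. Then $Y(i,k)$ equals $P(i,i')Y(i',k')\Psi_{\omega'}(k',k)$ plus fewer than $2\beta N$ summands. In both cases
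$$\|Y(i,k)\|\le(4\kappa\lambda+4)\rho_0\beta\le6\kappa\lambda\rho_0\beta.$$

Write $\rho'=\rho(\omega,\omega')$ and $\rho''=\rho(\omega,\omega'')$. The identity
$$\Psi_\omega-\Psi_{\omega''}=\Lambda_\omega(\Psi_\omega-\Psi_{\omega'})+Y+\Lambda_{\omega''}(\Psi_{\omega'}-\Psi_{\omega''})$$
and (6) give $\rho''\le\rho'/9+6\kappa\lambda\rho_0\beta+(\rho'+\rho'')/9$. Hence $\rho''\le\rho'/4+7\kappa\lambda\rho_0\beta\le2^{-s}\rho_0$. ∎

*Proof of Theorem 2.* Choose $N\le C(q+M^2/\varepsilon)$ so that the error in (4) is at most $\varepsilon/6$. Define
$$\mathcal S_0=\{0\},\qquad\mathcal S_s=\bigcup_{\omega'\in\mathcal S_{s-1}}\mathcal N_s(\omega').$$
By Lemma 4, every $\omega\in W$ is within $\rho$-distance $2^{-s}\rho_0$ of $\mathcal S_s$. Replacing $\omega$ by such a point, with $y_0$ and the $v_i$ unchanged, moves each $y_i$ by at most $2e^{18\kappa\delta}2^{-s}\rho_0$. Stop at the first index $\bar s$ for which this is at most $\varepsilon/6$.

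With the zonotope $Z_n$ of Lemma A2, put
$$\widehat R=\bigcup_{\omega\in\mathcal S_{\bar s}}\ \bigcup_{i=0}^N\Big(\Omega_i(\omega)+\tfrac\varepsilon3Z_n\Big).$$
Since $\mathbb B\subseteq Z_n\subseteq2\mathbb B$, Proposition 1 shows that $\mathcal R\subseteq\widehat R\subseteq\mathcal R+\varepsilon\mathbb B$.

If $\bar s\ge1$, then $2^{\bar s}\le C\delta/\varepsilon$. Summing a geometric series gives $\sum_{s=1}^{\bar s}\beta_s^{-2}\le C\delta^2/\varepsilon^2$, and so
$$|\mathcal S_{\bar s}|\le\prod_{s=1}^{\bar s}(8n/\beta_s^2)^{c/\beta_s^2}\le(2n/\varepsilon)^{C\delta^2/\varepsilon^2}.$$
All matrices involved have polynomial bit length. The run time therefore follows from Lemma 3 in the same way. ∎

### C. Verification

If the unsafe region is known in advance, the degree of the dependence on $n$ no longer depends on the accuracy.

**Theorem 5 (Verification).** *Under (H1)–(H4), Problem 2 can be solved deterministically in time $2^{C\delta^2/\varepsilon^2}\,\mathrm{poly}$.*

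The method keeps an estimate of an unknown unsafe signal and solves a convex program for that estimate. Either the solution is nearly feasible for the unknown signal, or it identifies directions in which the estimate can be improved. The first lemma bounds the cost of guessing an improvement by the progress it makes.

**Lemma 6.** *Let $S\in\mathbb R^{p\times p}$ be positive semidefinite with trace at most $1$, and let $\theta>0$. Let $e_1,\dots,e_p$ be an orthonormal basis in which $S$ has diagonal entries $s_1\ge\dots\ge s_p$ and an off-diagonal part of norm at most $\theta^2$. Suppose that $\|r\|\le1$ and $r^TSr>4\theta^2$. Then there are $d\ge1$ and $\nu\in\mathbb Z^d$ with $\|\nu\|^2\ge d$ and*
$$\Big\|r-\frac\theta2\sum_{j\le d}\nu_je_j\Big\|^2\le\|r\|^2-\frac{\theta^2}7\|\nu\|^2.$$

*Proof.* Put $r_j=\langle r,e_j\rangle$, $E_d=\sum_{j\le d}r_j^2$ and $s_{p+1}=0$. If $E_d\le\theta^2d$ for all $d$, summation by parts gives
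$$r^TSr\le\theta^2+\sum_d(s_d-s_{d+1})E_d\le\theta^2+\theta^2\sum_js_j\le2\theta^2.$$
Hence $E_d>\theta^2d$ for some $d$. For $j\le d$, let $\nu_j$ be an integer nearest to $2r_j/\theta$. The errors $r_j-\theta\nu_j/2$ form a vector of norm at most $\theta\sqrt d/4\le\sqrt{E_d}/4$. Thus
$$\tfrac34\sqrt{E_d}\le\tfrac\theta2\|\nu\|\le\tfrac54\sqrt{E_d}.$$
The left inequality gives $\|\nu\|^2\ge d$. By the right one, the squared norm decreases by at least $\frac{15}{16}E_d\ge\frac3{20}\theta^2\|\nu\|^2$. ∎

**Lemma 7 (Bilinear Feasibility).** *Let $Z$ be a non-empty polyhedron and $\mathcal A\subseteq\mathbb B\subseteq\mathbb R^p$ a non-empty polytope. Let $H(a)=H_0+D(a)$, where*
$$D(a)=\sum_{j=1}^pa_jH_j,\qquad\sum_{j=1}^p\|H_j\|^2\le\sigma^2.$$
*Let $\sigma,\theta>0$, and let all data be rational. In time $2^{c/\theta^2}$ times a polynomial in the length of the data, one can compute a list of pairs in $Z\times\mathcal A$ with the following property. If $H(a^*)z^*=0$ for some $(z^*,a^*)\in Z\times\mathcal A$, then some listed pair $(z,a)$ satisfies*
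$$\|H(a)z\|\le8\sigma\theta\|z^*\|.$$

*Proof.* Put $\beta=2\sigma\theta$. To *process* an estimate $\hat a\in\mathbb R^p$ means the following.

1. Find the minimizer $z$ of $\|H(\hat a)z\|^2+\beta^2\|z\|^2$ over $Z$. Denote the minimum by $\tau^2$, with $\tau\ge0$, and put $\eta=H(\hat a)z$.
2. Find $a\in\mathcal A$ minimizing $\|H(a)z\|$, and add $(z,a)$ to the list.
3. Define the linear map $Tr=(D(r)^T\eta,\ \beta D(r)z)$. It satisfies $\|T\|_F^2\le\sigma^2\tau^2$. If $\tau=0$, stop. Otherwise use Lemma A3 to compute a basis as in Lemma 6 for $S=T^TT/(\sigma\tau)^2$.

A *transcript* is a finite sequence of integer vectors $\nu^1,\nu^2,\dots$ with $1\le\dim\nu^b\le\min\{p,\|\nu^b\|^2\}$ and $\sum_b\|\nu^b\|^2\le7/\theta^2$. For each transcript, start by processing $\hat a=0$. Then, for $b=1,2,\dots$, add $\frac\theta2\sum_j\nu^b_je_j$ to $\hat a$, using the current basis, and process the result.

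*Run time.* Write each entry of a transcript in unary with the symbol $+$ or $-$. Follow it by a comma, or by a semicolon if it ends a vector. Since $\sum_j|\nu_j|\le\|\nu\|^2$, this is a word of length at most $14/\theta^2$ in four symbols. So there are at most $4^{1+14/\theta^2}$ transcripts. Steps 1 and 2 are convex quadratic programs. By Lemma A3, the estimates have bit length polynomial in the length of the data and $1/\theta$.

*Correctness.* Put $r=a^*-\hat a$, and suppose first that $\|Tr\|\le\beta\tau$. We have $H(\hat a)z^*=-D(r)z^*$, so the optimality condition in Step 1 gives
$$\tau^2\le\langle\eta,H(\hat a)z^*\rangle+\beta^2\langle z,z^*\rangle\le\big(\|D(r)^T\eta\|+\beta^2\|z\|\big)\|z^*\|\le2\beta\tau\|z^*\|.$$
Therefore
$$\|H(a^*)z\|\le\|\eta\|+\|D(r)z\|\le2\tau\le4\beta\|z^*\|,$$
and the pair listed in Step 2 has the required property.

Suppose instead that $\|Tr\|>\beta\tau$. Then $\tau>0$ and $r^TSr>4\theta^2$. As long as $\|r\|\le1$, Lemma 6 supplies a next vector $\nu$ that lowers $\|r\|^2$ by at least $\theta^2\|\nu\|^2/7$. Initially $\|r\|=\|a^*\|\le1$. The vectors chosen in this way thus form a transcript, and the first case must eventually occur along it. ∎

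To apply Lemma 7 with $\sigma$ independent of $N$, we measure a trajectory by its increments and the defect of the dynamics by its accumulated effect.

*Proof of Theorem 5.* Choose $N\le C(q+nM^2/\varepsilon)$ so that the error in (4) is at most $\varepsilon'=\varepsilon/(4n)$, and put $R'=R+[-\varepsilon',\varepsilon']^n$. If $\mathcal R$ meets $R$, then some solution of (3) has $y_k\in R'$ for some $k\in[0;N]$. We treat each $k$ separately.

Take as unknown
$$z=\big(y_0,\ \sqrt Nf_0,\dots,\sqrt Nf_{k-1},\ \sqrt Nv_0,\dots,\sqrt Nv_{k-1}\big),$$
and define linear functions $y_i$ of $z$ by $y_{i+1}=P_iy_i+f_i$. The Cauchy–Schwarz inequality gives $\|y_i\|\le2\sqrt2\kappa\|z\|$. Let $Z$ be the polyhedron defined by $y_0\in X_0$, $v_i\in V_i$ and $y_k\in R'$. Skip $k$ if $Z$ is empty.

Let $\mathcal A=W/N\subseteq\mathbb B$. For $\omega=Na$, define
$$g_i=\sum_{r<i}P(i,r+1)\big(f_r-v_r-\Delta_r(\omega)y_r\big),\qquad H(a)z=\Big(\frac{g_0}{\sqrt N},\dots,\frac{g_{k-1}}{\sqrt N},\ g_k\Big).$$
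By (2), the coefficient matrix of each of the $N^2$ entries of $a$ has norm at most
$$\sqrt2\cdot N\cdot2\kappa\cdot\frac{2\delta}{N^2}\cdot2\sqrt2\kappa=\frac{16\kappa^2\delta}N.$$
We may therefore take $\sigma=16\kappa^2\delta$.

A solution of (3) with $y_k\in R'$ has $\|y_i\|\le2\lambda$ and $\|v_i\|\le h$, and hence $\|f_i\|\le h(1+2\lambda\delta)$. It gives a pair with
$$H(a^*)z^*=0,\qquad\|z^*\|\le3+2\lambda\delta.$$

Conversely, let $(z,a)\in Z\times\mathcal A$, and let $y'$ solve (3) with the same $y_0$, $v_i$ and $\omega$. The vectors $d_i=y_i-y_i'-g_i$ satisfy $d_0=0$ and
$$d_{i+1}=(P_i+\Delta_i(\omega))d_i+\Delta_i(\omega)g_i.$$
Thus $\|d_k\|\le\lambda\delta h\sum_{i<k}\|g_i\|$, and
$$\|y_k-y_k'\|\le(1+\lambda\delta)\|H(a)z\|.\tag{7}$$

Apply Lemma 7 with
$$\theta=\frac{\varepsilon}{16\sigma(3+2\lambda\delta)(1+\lambda\delta)},$$
so that $\theta^{-2}\le C\delta^2/\varepsilon^2$. For each listed pair, test whether $y_k'$ is within $\varepsilon/2$ of $R'$. If it is, Proposition 1 provides a solution of (1) that comes within $\varepsilon/2+\sqrt n\,\varepsilon'+\varepsilon'\le\varepsilon$ of $R$.

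If $\mathcal R$ meets $R$, then by Lemma 7 and (7) some test succeeds. So if all tests fail, $\mathcal R\cap R=\emptyset$. ∎

## V. Worst-Case Examples

The examples in this section have no inputs. The first two are time-invariant with skew-symmetric $A$, and they satisfy (H1)–(H4) with $q=\kappa=\delta=1$.

### A. A Bank of Oscillators

**Theorem 8.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-4}$, there is such a system in $\mathbb R^n$, with $M\le3n$ and zonotopic $X_0$, for which no union of fewer than $n^{c/\varepsilon^2}$ convex sets is an $\varepsilon$-over-approximation.*

For these systems, Theorem 2 gives $n^{O(1/\varepsilon^2)}$ zonotopes.

*Proof.* Put $J=\lfloor n/3\rfloor$ and $k=\lfloor(200\varepsilon)^{-2}\rfloor$. For small $\varepsilon_0$ we have $k\ge1$ and $J\ge\max\{k^2,2^{512}\}$. Consider
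$$\dot\xi_j=0,\qquad\dot\zeta_j=2\pi\mathrm i\,j\,\zeta_j+w(t)\xi_j,\qquad j\in[1;J],$$
with $\xi_j\in\mathbb R$ and $\zeta_j\in\mathbb C$. Any remaining coordinates are zero. Let $\xi\in\frac12Z_J$ and $\zeta(0)=0$. Then
$$\zeta_j(t)=\xi_je^{2\pi\mathrm ijt}\int_0^te^{-2\pi\mathrm ijs}w(s)\,ds.$$
The Bessel and Cauchy–Schwarz inequalities give
$$\sum_j|\zeta_j|\le\|\xi\|\qquad\text{on }\mathcal R.\tag{8}$$

Let $S\subseteq[1;J]$ have $k$ elements. For independent uniform signs $\tau_j$, Lemma A2 gives
$$\mathbb E\int_0^1\Big|\sum_{j\in S}\tau_j\cos2\pi jt\Big|\,dt\ge\int_0^1\frac{\sum_{j\in S}\cos^22\pi jt}{\sqrt{3k}}\,dt\ge\frac{\sqrt k}4.$$
Fix signs for which the integral is at least $\sqrt k/4$. Take $\xi_j=\tau_j/(2\sqrt k)$ on $S$ and $\xi_j=0$ elsewhere, and let $w$ be the sign of the cosine sum. At time $1$ we obtain a point $p_S\in\mathcal R$ supported on $S$, with $\|\xi\|=1/2$ and $\sum_j\operatorname{Re}\zeta_j\ge1/8$.

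A random $k$-set meets a given one in more than $k/128$ points with probability at most $2^k(k/J)^{k/128}\le J^{-k/512}$. Greedy selection thus yields at least $J^{k/512}$ sets whose pairwise intersections have size at most $k/128$.

Let $(\bar\xi,\bar\zeta)$ be the mean of any $128$ of the corresponding points. It is supported on at most $128k$ indices, and
$$\sum_j\operatorname{Re}\bar\zeta_j\ge\tfrac18,\qquad\|\bar\xi\|^2\le\tfrac1{512}+\tfrac1{512}=\tfrac1{256}.$$
If this mean were within $\varepsilon$ of $\mathcal R$, then (8) would give
$$\tfrac18\le\tfrac1{16}+\varepsilon\big(1+\sqrt{128k}\big)<\tfrac18.$$
So each convex piece contains at most $127$ of the points, and there are at least $J^{k/512}/127\ge n^{c/\varepsilon^2}$ pieces.

To meet (H4), replace $2\pi$ by a rational so close that the tube moves by at most $\varepsilon/2$. Inflating an $\varepsilon$-over-approximation of the new tube by $\varepsilon/2$ gives a $2\varepsilon$-over-approximation of the old one. Only the constants change. ∎

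### B. Encoding Satisfiability

The *Exponential Time Hypothesis* (ETH) is equivalent to the statement that, for some $s>0$, satisfiability of 3-CNF formulas with $L$ clauses cannot be decided deterministically in time $O(2^{sL})$ [18].

**Theorem 9.** *Assume ETH. Then no deterministic algorithm solves Problem 2 in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$. This holds even for time-invariant systems without inputs in which $q=\kappa=\delta=1$, the matrix $A_1$ has rank one, and $R$ is a half-space.*

*Proof.* Fix an integer $K$, and put $\gamma=1/(8K)$.

*A polytope.* Split the $L$ clauses of a formula into $K$ groups of at most $b=\lceil L/K\rceil$ clauses. Each group has at most $8^b$ satisfying assignments of its own variables. Label them by words in $\{-1,1\}^{20b}$ with pairwise Hamming distance at least $5b$. The greedy Gilbert–Varshamov construction finds such words in time $2^{O(b)}$.

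Consider one probability distribution on the satisfying assignments of each group. Require that groups sharing a variable give it the same probability of being true. These conditions define a polytope. If it is empty, the formula is unsatisfiable, so assume that it is not. Concatenating the $K$ mean labels maps it linearly to vectors $\zeta\in[-1,1]^k$, where $k=20bK$.

If the formula is satisfiable, some $\zeta$ lies in $\{-1,1\}^k$. Suppose it is unsatisfiable. Then at every point of the polytope, some group has no assignment of probability above $1/2$, since otherwise these assignments would agree on all shared variables. Distinct labels have normalized inner product at most $1/2$. So the entries of $\zeta$ in that group have mean square at most $3/4$, and mean absolute value at most $7/8$. Hence $k^{-1}\sum_j|\zeta_j|\le1-\gamma$.

*A trigonometric polynomial.* Let $f$ be the $1$-periodic step function with values $\zeta_1,\dots,\zeta_k$ on $k$ equal cells. For $s\ge0$, Parseval's identity gives
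$$\sum_j|\hat f_j|^2(2-2\cos2\pi js)=\|f(\cdot+s)-f\|_{L^2}^2\le4ks.$$
Averaging over $s\in[0,1/D]$ yields $\sum_{|j|>D}|\hat f_j|^2\le2k/D$. Take $D=128k/\gamma^2$. The Fourier partial sum $p$ of degree $D$ then satisfies $\|p\|_{L^2}\le1$ and $\|p-f\|_{L^1}\le\gamma/8$.

*The system.* Let the state consist of a real trigonometric polynomial of degree at most $D$, written in an $L^2$-orthonormal basis, and a scalar $y$. The matrix $A$ differentiates the polynomial, so it is skew-symmetric and its flow is translation. Evaluation at $0$ is a functional of norm $Y=\sqrt{2D+1}$. Let $\dot y$ be $w(t)/Y$ times this functional, and let $X_0$ consist of all pairs $(p,0)$ obtained above. Then
$$y(t)=Y^{-1}\int_0^tw(s)p(s)\,ds.$$
The largest value of $y$ on $\mathcal R$ is therefore at least $(1-\gamma/8)/Y$ if the formula is satisfiable. Otherwise it is at most $(1-7\gamma/8)/Y$.

With $R=\{y\ge(1-\gamma/2)/Y\}$ and $\varepsilon=\gamma/(8\lceil Y\rceil)$, an answer to Problem 2 decides satisfiability. Rounding the irrational data to $O(\log D)$ bits preserves this gap. The rounding can be done so that $A$ stays skew-symmetric, $A_1$ keeps rank one, and $\|A_1\|,\|X_0\|\le1$.

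For fixed $K$, the numbers $n$, $M$ and $1/\varepsilon^2$ are $O(L)$. The instance is built in time $2^{cL/K+o(L)}$, with $c$ absolute. The supposed algorithm would thus decide satisfiability in time $2^{c'L/K+o(L)}$, with $c'$ independent of $K$. For large $K$ this contradicts ETH. ∎

### C. The Role of the Hypotheses

**Proposition 10.** *For some fixed $\varepsilon>0$, Problem 2 with $\kappa=\delta=1$ and polynomially bounded $M$ becomes NP-hard under either of the following changes.*

1. *The Euclidean norm is replaced throughout by the maximum norm.*
2. *In (H2), $\sum_j\|A_j(t)\|$ is replaced by $\max_{w\in[-1,1]^q}\|\sum_jw_jA_j(t)\|$.*

*Proof.* Take a cubic graph with $v$ vertices, $E=3v/2$ edges and maximum cut $\mu\ge E/2$. Approximating $\mu$ within some constant factor is NP-hard [19]. Use states $(\xi,y)\in\mathbb R^v\times\mathbb R$ with $\dot\xi=0$ and $y(0)=0$.

For the first claim, let $\xi\in[-1,1]^v$ and give each edge $\{i,j\}$ a time interval of length $1/E$. On it put $\dot y=w(t)b(t)(\xi_i-\xi_j)/2$, where $b$ is the tent function of height $1$. The largest reachable $y$ is $\mu/(2E)$.

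For the second, put $r=\lceil\sqrt v\rceil$, let $\xi\in[-1/r,1/r]^v$, and put
$$\dot y=\frac1{3r}\sum_{\{i,j\}}w_{ij}(t)(\xi_i-\xi_j).$$
The perturbation has norm at most $1$, and the largest reachable $y$ is $2\mu/(3r^2)$.

In both cases, solving Problem 2 for the half-spaces $\{y\ge l\varepsilon\}$, $l\in[0;\lceil1/\varepsilon\rceil]$, determines the largest $y$ within $2\varepsilon$. ∎

## VI. Conclusion

Under fixed Euclidean bounds on the nominal transition matrix and on the total size of the uncertainty, both over-approximation of the tube of (1) and its verification admit polynomial-time approximation schemes. Stiffness and the number of uncertain coefficients enter only through a polynomial of fixed degree. The exponent $1/\varepsilon^2$ cannot be lowered for unions of convex sets, nor, under ETH, for verification.

These are worst-case results, and we have not implemented the methods. The constants $C$ grow exponentially with $\kappa\delta$. Reducing this dependence, and allowing uncertainty in $B$ that is coupled to $w$, are left open.

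## Appendix

We use that convex quadratic programs can be solved exactly in polynomial time [20]. Spectral norms can be evaluated, and minimized over affine images of a cube, to any given accuracy in polynomial time [21].

**Lemma A1 (Matrix Concentration).** *For every $N$ there is an explicit $8$-regular multigraph on $[0;N-1]^2$ with the following property. Let $X_1,\dots,X_L$ be random $d\times d$ matrices with mean zero and norm at most $2$. Suppose that they are independent, or that they are the values of a fixed function along a stationary random walk on the graph. Then, for $t\in(0,1)$,*
$$\Pr\Big[\big\|L^{-1}\textstyle\sum_lX_l\big\|\ge t\Big]\le8d^2e^{-ct^2L}.$$

*Proof.* Take the Margulis–Gabber–Galil graph, whose nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [22, Sect. 8]. Pass to the symmetric dilations, of size $2d$. The claims are then the matrix Hoeffding inequality [15] and the matrix expander Chernoff bound [16]. ∎

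**Lemma A2 (A Round Zonotope).** *If $\tau$ is a vector of $4$-wise independent uniform signs, then $\|x\|/\sqrt3\le\mathbb E|\langle\tau,x\rangle|\le\|x\|$. A zonotope $Z_n$ with $\mathbb B\subseteq Z_n\subseteq2\mathbb B$ in $\mathbb R^n$ is computable in polynomial time.*

*Proof.* This is the fourth moment method [23]. The variable $X=\langle\tau,x\rangle$ has $\mathbb EX^2=\|x\|^2$ and $\mathbb EX^4\le3\|x\|^4$, so Hölder's inequality gives both bounds. Take an explicit $4$-wise independent uniform sample space $\mathcal T$ of size $O(n^2)$ [24]. The zonotope $Z_n=(2/|\mathcal T|)\sum_{\tau\in\mathcal T}[-\tau,\tau]$ has support function $2\,\mathbb E|\langle\tau,\cdot\rangle|$. ∎

**Lemma A3 (Rational Diagonalization).** *Let $S\in\mathbb Q^{p\times p}$ be symmetric with $\|S\|_F\le1$, and let $t>0$ be rational. In polynomial time one can compute a rational orthonormal basis in which the off-diagonal part of $S$ has norm at most $t$. The bit length of the basis is polynomial in $p$ and $\log(2+1/t)$.*

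*Proof.* Use Jacobi's method. While the off-diagonal part has Frobenius norm above $t$, its largest entry exceeds $t/p$ in modulus. Approximate the rotation that annihilates this entry by one with rational sine and cosine of $O(\log(2p/t))$ bits, so that the entry is at least halved. This multiplies the squared off-diagonal Frobenius norm by at most $1-p^{-2}$. Hence $O(p^2\log(2+1/t))$ rotations suffice. ∎
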